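# The iteration complexity of mini-batch Gaussian smoothing for nonsmooth convex stochastic composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex Lipschitz function on $\mathbb R^n$ with no max structure and no usable proximal operator can still be smoothed by Gaussian convolution. Accelerated methods that receive one mini-batch gradient of the smoothed objective per iteration then reach accuracy $\epsilon$ in about $n^{1/4}\epsilon^{-1}$ iterations. We show that this order is not optimal. A smoothing mini-batch accelerated quasi-Newton (SMAQN) method needs only $\tilde O(n^{3/10}\epsilon^{-4/5})$ iterations and, up to one call per iteration, $\tilde O(\epsilon^{-2})$ stochastic gradients. We also prove a matching lower bound for deterministic methods that work with every unbiased oracle of bounded variance, however they adapt the smoothing parameter and the batch size. For such methods with polynomially many oracle calls, the iteration complexity is $\min\{n,\ \epsilon^{-2},\ n^{3/10}\epsilon^{-4/5}\}$ up to logarithmic factors.

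## 1 Introduction

We study the problem
$$\psi^*:=\min_{x\in X}\{\psi(x):=f(x)+h(x)\},\qquad f(x)=E[F(x,\xi)],\quad h(x)=E[H(x,\xi)].\tag{1}$$
The set $X\subset\mathbb R^n$ is compact and convex with diameter at most $R$. The function $f$ is convex with $L_f$-Lipschitz gradient on $X$, and $h$ is convex and $G$-Lipschitz on $\mathbb R^n$. Nothing else is assumed about $h$. A random point $\bar x\in X$ is an *$\epsilon$-approximate solution* if $E[\psi(\bar x)]-\psi^*\le\epsilon$. We write
$$P:=GR/\epsilon ,$$
and take $L_f=0$ when quoting earlier bounds.

Nesterov [1] obtained $O(1/\epsilon)$ iterations by smoothing functions with a max structure. Wang and Zhang [2] removed this requirement. Their AdaSMSAG method accepts a general smoothing function, decreases the smoothing parameter as it runs, and uses one averaged mini-batch of smoothed gradients per iteration. Their later method [3] removes a logarithm from the rate. The constants in these bounds depend on the smoothing function. For an unstructured $h$, the standard choice is
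$$h_\mu(x):=E[h(x+\mu Z)],\quad Z\sim\mathcal N(0,I_n),\qquad \psi_\mu:=f+h_\mu .\tag{2}$$
With this choice, both methods take $\tilde O(n^{1/4}P)$ iterations. The same order was obtained in 2012 by Duchi, Bartlett and Wainwright [4], and in 2018 by Scaman et al. [5] for rounds of distributed optimization.

Better orders are known under other assumptions. Bubeck et al. [6], Carmon et al. [7] and Jambulapati, Sidford and Tian [8] need $\tilde O(n^{1/3}P^{2/3})$ parallel rounds. They reweight or recombine the individual subgradients in a batch, using the points at which these were sampled, so the batch average is not enough for them. Karmarkar, O'Carroll and Sidford [9, 10] improved the $1/\epsilon$ order for matrix games by using the bilinear structure. Jiang and Mokhtari [11] accelerate a quasi-Newton method on smooth problems (see also [12]). Their bound involves the Lipschitz constant of the Hessian, which for $h_\mu$ is too large to improve on $n^{1/4}P$.

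We keep the stochastic first-order oracle ($\mathcal{SFO}$) of [2].

**Assumption 1.** Given $x$ and $\mu>0$, the $\mathcal{SFO}$ uses fresh randomness to return a vector $\mathsf g$ with
$$\text{(a) } E[\mathsf g]=\nabla\psi_\mu(x),\qquad \text{(b) } E\|\mathsf g-\nabla\psi_\mu(x)\|^2\le\sigma^2 .$$

In one *iteration*, a method chooses $x$, $\mu$ and a batch size $m$, and receives the average of $m$ answers. The method is *deterministic* if its choices and its output are functions of the answers it has received. AdaSMSAG is deterministic in this sense. We ask:

> If both the smoothing parameter in (2) and the batch size may be adapted freely, how many iterations are needed?

For $f=0$, the answer for deterministic methods with polynomially many $\mathcal{SFO}$ calls is, up to logarithms,
$$\mathcal I(n,P):=\min\{\,n,\ P^2,\ n^{3/10}P^{4/5}\,\}.$$
The first two terms come from cutting planes and from stochastic approximation. The third is the smallest when $n^{1/4}\le P\le n^{7/8}$. Inside this range it improves polynomially on $\min\{n,P^2,n^{1/4}P\}$, the best bound we know of for this oracle. At $P=n^{3/4}$, for example, the count falls from $n$ to $n^{9/10}$.

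The upper bound (Theorem 1) holds for the full problem (1) and keeps the $\tilde O(\sigma^2R^2/\epsilon^2)$ sampling cost. The lower bound is Theorem 2. It shows in particular that no deterministic method can reach the order $n^{1/3}P^{2/3}$ of [6–8] from Assumption 1 alone.

The upper bound rests on one observation: the change of $\nabla^2h_\mu$ in Frobenius norm is controlled by the Bregman distance of $h_\mu$ itself (Lemma 1). To exploit it we use the proximal extragradient scheme of Monteiro and Svaiter [13] with a learned Hessian, as in [11]. The rule that a query either makes progress or improves the model is the "smooth-until-proven-guilty" principle of [9]. Anchoring a step at several dyadically spaced earlier iterates, and storing the model as a dyadic sum, are adapted from [10].

The lower bound combines a staircase of shifted pieces [14], the classical tridiagonal quadratic [15], a wall in the spirit of [6], and an oracle that rarely reveals information [16]. The new step is to show that Gaussian convolution of any radius almost preserves the chain structure of this combination (Lemma 7).

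Section 2 collects properties of Gaussian smoothing. Section 3 presents and analyzes the SMAQN method. Section 4 proves the lower bound.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a closed convex set $Y$, the projection is $\Pi_Y$ and the normal cone is $N_Y$. The Frobenius projection onto the symmetric positive semidefinite matrices is $\Pi_+$. We fix $\Gamma\ge G+\max_X\|\nabla f\|$ and assume $\epsilon\le\Gamma R$. The notation $\tilde O$ hides powers of $\ln(2+n+\Gamma R/\epsilon+L_fR^2/\epsilon)$.

## 2 Preliminaries

The function $h_\mu$ is convex, $G$-Lipschitz and infinitely differentiable. It satisfies
$$\nabla h_\mu(x)=E[\nabla h(x+\mu Z)],\qquad h\le h_\mu\le h+G\sqrt n\,\mu .\tag{3}$$
It is a smoothing function in the sense of [2, Definition 1], with $\kappa=G\sqrt n$ and $L=G$.

**Example 1.** Suppose each $H(\cdot,\xi)$ is convex, and let $H'$ be a measurable subgradient of it. If $\nabla F$ has bounded variance and $H'$ has bounded second moment, then $\nabla F(x,\xi)+H'(x+\mu Z,\xi)$ satisfies Assumption 1.

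We use the Gaussian Poincaré and concentration inequalities [17]: if $w$ is $a$-Lipschitz and $t\ge0$, then
$$\operatorname{Var}w(Z)\le a^2,\qquad \Pr\{w(Z)\le E[w(Z)]-t\}\le e^{-t^2/(2a^2)}.\tag{4}$$

For a differentiable convex function $\phi$, let $D_\phi(x,u)=\phi(x)-\phi(u)-\langle\nabla\phi(u),x-u\rangle$. We abbreviate
$$D:=D_{\psi_\mu},\qquad A(x):=\nabla^2h_\mu(x),\qquad K:=4\sqrt2\,G/\mu^3 .$$

**Lemma 1.** *For all $x,u\in X$,*
$$\|A(x)\|_F\le G/\mu,\qquad \|A(x)-A(u)\|_F^2\le K\,D(x,u).$$

*Proof.* Let $V$ be a bounded measurable vector field and $s>0$. The Jacobian of $x\mapsto E[V(x+sZ)]$ is $s^{-1}E[V(x+sZ)Z^T]$. The coordinates of $Z$ are orthonormal in $L^2$, so Bessel's inequality gives $\|E[WZ^T]\|_F^2\le E\|W\|^2$ for every square-integrable random vector $W$. Taking $V=\nabla h$ yields $\|\nabla^2h_s\|_F\le G/s$.

Now let $s=\mu/\sqrt2$, so that $h_\mu(x)=E[h_s(x+sZ)]$. Since $h_s$ is convex with $(G/s)$-Lipschitz gradient on $\mathbb R^n$, we have $\|\nabla h_s(a)-\nabla h_s(b)\|^2\le(2G/s)D_{h_s}(a,b)$. Taking $V=\nabla h_s$ gives
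$$\|A(x)-A(u)\|_F^2\le\frac1{s^2}E\|\nabla h_s(x+sZ)-\nabla h_s(u+sZ)\|^2\le\frac{2G}{s^3}E[D_{h_s}(x+sZ,u+sZ)].$$
The right side equals $KD_{h_\mu}(x,u)$, which is at most $KD(x,u)$ because $f$ is convex. ∎

The next lemma is the median device of Nemirovski and Yudin [18].

**Lemma 2.** *Let $\zeta>0$ and $m\ge36\sigma^2/\zeta^2$. From $b$ iterations at $x$ with batch size $m$, one can compute a vector $\mathrm{Est}(x)$ such that $\|\mathrm{Est}(x)-\nabla\psi_\mu(x)\|\le\zeta$ with probability at least $1-e^{-b/8}$.*

*Proof.* Call an average good if its error is at most $\zeta/3$. Each average is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-b/8}$.

Among the $b$ averages, return one that is the center of a smallest ball containing more than half of them. On the event above, this ball has radius at most $2\zeta/3$ and contains a good average. ∎

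## 3 Smoothing mini-batch accelerated quasi-Newton (SMAQN) method

The method runs in phases. A phase starts from a point whose expected error for $\psi_\mu$ is at most $\Delta$, and halves this bound. For $N=2^J$ with $J\ge6$, define
$$\theta=\frac{4(J+2)}N,\qquad r=\frac{\theta R}{\sqrt N},\qquad \lambda=\frac{(J+2)\Delta}{\theta^2R^2},\qquad \zeta=\frac{\lambda r}{64},\qquad m=\max\Big\{1,\Big\lceil\frac{36\sigma^2}{\zeta^2}\Big\rceil\Big\}.$$
Then $\theta\le1/2$, and
$$\lambda\theta^2R^2=N\lambda r^2=(J+2)\Delta,\qquad \lambda r=\frac{\Delta\sqrt N}{4R}.\tag{5}$$
We take $N$ large enough that
$$L_f\le\lambda/8,\qquad c_0:=r\sqrt{K/\lambda}\le1/208.\tag{6}$$

Algorithm 1 approximately minimizes $\psi_\mu+\frac\lambda2\|\cdot-y\|^2$ over a closed convex set $Y\subset X$. While doing so, it improves a matrix $B$ by Broyden updates.

---

**Algorithm 1** $\mathrm{Prox}(Y,y,B)$, where $y\in Y$

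1. Set $B\leftarrow\Pi_+(B)$, $v\leftarrow y$ and $g\leftarrow\mathrm{Est}(y)$. Let $\beta$ be the least element of $\{\lambda,2\lambda,4\lambda,\dots\}$ with $\|g\|\le2\beta r$.
2. *(Start of a level.)* Set $\varrho\leftarrow r+\|v-y\|$ and $\tau\leftarrow\beta\varrho^2/r^2$.
3. *(Step.)* Compute
$$v^+=\arg\min_{x\in Y}\Big\{\langle g,x-v\rangle+\tfrac12\langle(B+\tau I)(x-v),x-v\rangle+\tfrac\beta2\|x-y\|^2\Big\}.$$
 Set $s=v^+-v$, $g^+=\mathrm{Est}(v^+)$ and $e=g^+-g-Bs$.
4. If $s\ne0$ and $\|e\|>\frac\tau2\|s\|+8\zeta$, *reject* the step: set $B\leftarrow\Pi_+(B+es^T/\|s\|^2)$ and go to 3.
5. Otherwise *accept* it: set $(v,g)\leftarrow(v^+,g^+)$. If $\|e-\tau s\|>\beta r$, go to 3.
6. *(End of the level.)* If $\beta=\lambda$, return $(v,B)$. Otherwise set $\beta\leftarrow\beta/2$ and go to 2.

---

Let $p_j=2^{-j-1}$ for $0\le j<J$, and $p_J=2^{-J}$. These weights sum to one. A *dyadic interval* is a set $\{i2^j+1,\dots,(i+1)2^j\}\subset\{1,\dots,N\}$. Each index lies in exactly $J+1$ dyadic intervals.

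---

**Algorithm 2** One phase of the SMAQN method, started at $x_0\in X$

Set $z_0=x_0$, $x_t=x_0$ for $t<0$, and $\Theta_I=0\in\mathbb R^{n\times n}$ for every dyadic interval $I$.

For $t=1,\dots,N$:

1. Set $\bar x_t=\sum_{j=0}^Jp_jx_{t-2^j}$, $\ Y_t=(1-\theta)\bar x_t+\theta X$ and $y_t=(1-\theta)\bar x_t+\theta z_{t-1}$.
2. Set $B_t=\sum_{I\ni t}\Theta_I$ and $(x_t,B_t')=\mathrm{Prox}(Y_t,y_t,B_t)$.
3. Add $(B_t'-B_t)/(J+1)$ to every $\Theta_I$ with $I\ni t$.
4. Obtain a fresh average $\hat g_t$ of $m$ answers at $x_t$, and set $z_t=\Pi_X\big(z_{t-1}-\hat g_t/(\lambda\theta)\big)$.

Output $\frac1N\sum_{t=1}^Nx_t$.

---

Up to and including Proposition 1, we analyze the *corrected process*. In it, any value of $\mathrm{Est}$ whose error exceeds $\zeta$ is replaced by the true gradient. The averages $\hat g_t$ are left unchanged. The proof of Theorem 1 returns to the actual process.

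For a call $\mathrm{Prox}(Y,y,B)$, let $\Phi_\beta$ equal $\psi_\mu+\frac\beta2\|\cdot-y\|^2$ on $Y$ and $+\infty$ elsewhere. Let $u_\beta$ be its minimizer. Within a level we write $\mathrm{gap}(v)=\Phi_\beta(v)-\Phi_\beta(u_\beta)$. Strong convexity gives
$$\tfrac\beta2\|v-u_\beta\|^2\le\mathrm{gap}(v)\le\|\omega\|^2/(2\beta)\qquad\text{for all }\omega\in\partial\Phi_\beta(v).\tag{7}$$
We will also use $\lambda\le\beta\le\tau$ and $\beta\varrho\le\tau r$.

**Lemma 3.** *Every level of Algorithm 1 has the following properties.*

*(a) Whenever a step is computed from $(v,g)$, we have $\|v-y\|\le6\varrho$, and there is $\nu\in N_Y(v)$ such that $\rho:=g+\beta(v-y)+\nu$ satisfies $\|\rho\|\le6\tau r$.*

*(b) At most $2+9q\ln(36q^2)$ steps are accepted, where $q=\varrho^2/r^2$.*

*(c) If the level ends at $v$, then $\partial\Phi_\beta(v)$ contains a vector of norm at most $\beta r+\zeta$, and $\|v-u_\beta\|\le2r$.*

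*(d) $\varrho\le3r+\|u_\lambda-y\|$.*

*Proof.* By the optimality of $v^+$, there is $\nu^+\in N_Y(v^+)$ with
$$g+(B+\tau I)s+\beta(v^+-y)+\nu^+=0 .\tag{8}$$
Hence $\rho^+:=g^++\beta(v^+-y)+\nu^+$ equals $e-\tau s$. It lies within $\zeta$ of a vector $\omega^+\in\partial\Phi_\beta(v^+)$. The stopping test and (7) now give (c).

Since $\|u_\beta-y\|$ is nonincreasing in $\beta$, part (d) follows from (c) applied to the preceding level. In the first level, $\varrho=r$.

At the start of any level, we can choose $\nu$ so that $\|\rho\|\le2\beta\varrho$. In the first level, take $\nu=0$. In a later level, keep the last normal vector of the preceding level, which gives $\|\rho\|\le2\beta r+\beta\|v-y\|$. By (7), the initial gap is therefore at most $(2\beta\varrho+\zeta)^2/(2\beta)\le\frac94\beta\varrho^2$.

Consider an accepted step that does not end the level. Then
$$64\zeta\le\beta r<\|e-\tau s\|\le\tfrac32\tau\|s\|+8\zeta ,$$
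so $\tau\|s\|\ge36\zeta$. It follows that $\|\omega^++\tau s\|\le\frac\tau2\|s\|+9\zeta\le\frac34\tau\|s\|$, and the same bound holds for $\|\rho^++\tau s\|$. By convexity,
$$\mathrm{gap}(v)-\mathrm{gap}(v^+)\ge-\langle\omega^+,s\rangle\ge\frac\tau4\|s\|^2\ge\frac{\max\{\|\rho^+\|^2,\|\omega^+\|^2\}}{16\tau}.\tag{9}$$

So every point from which a step is computed has gap at most $\frac94\beta\varrho^2$. By (7), it lies within $3\sqrt2\,\varrho$ of the starting point of the level, and hence within $6\varrho$ of $y$. Moreover, (9) gives $\|\rho^+\|^2\le36\tau\beta\varrho^2=36\tau^2r^2$. This proves (a).

By (7) and (9), each such step divides the gap by at least $1+1/(8q)$. For the $i$-th of them, (9) gives
$$\beta^2r^2<\|\rho^+\|^2\le36\tau\beta\varrho^2\big(1+1/(8q)\big)^{-(i-1)}.$$
Since $\ln(1+1/(8q))\ge1/(9q)$, we get $i\le1+9q\ln(36q^2)$. Counting the final step proves (b). ∎

The next lemma shows that every rejected step moves $B$ toward the Hessian at the point eventually returned, however far away that point is.

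**Lemma 4.** *Let $u\in Y$ be any point at which $\partial\Phi_\lambda(u)$ contains a vector of norm at most $\lambda r+\zeta$. Each rejected step decreases $\|B-A(u)\|_F^2$ by at least $\lambda^2/16$. Consequently Algorithm 1 terminates, and its output is such a point $u$.*

*Proof.* Put $a=\|e\|/\|s\|$. Rejection implies $\lambda\le\tau<2a$ and $2\zeta\le\|e\|/4$.

We first compare $A(v)$ with $A(u)$. By Lemma 3(a), $\partial\Phi_\lambda(v)$ contains a vector of norm at most
$$6\tau r+\zeta+(\beta-\lambda)\|v-y\|\le12\tau r+\zeta .$$
This vector differs from the given subgradient at $u$ by at most $14\tau r$. Monotonicity of $N_Y$ therefore yields
$$D(v,u)\le\langle\nabla\psi_\mu(v)-\nabla\psi_\mu(u),v-u\rangle\le14\tau r\|v-u\|-\lambda\|v-u\|^2\le49\tau^2r^2/\lambda .$$
By Lemma 1,
$$\|A(v)-A(u)\|_F\le7c_0\tau\le14c_0a.\tag{10}$$

Next we bound the variation of $A$ along the step. Equation (8) reads $\rho+(B+(\tau+\beta)I)s+(\nu^+-\nu)=0$. Taking the inner product with $s$ gives
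$$\langle Bs,s\rangle+\tau\|s\|^2\le6\tau r\|s\| .$$
As $B\succeq0$, we obtain $\|s\|\le6r$ and $\langle Bs,s\rangle\le9\tau r^2$. Thus, for $0\le t\le1$,
$$D(v+ts,v)\le\langle\nabla\psi_\mu(v^+)-\nabla\psi_\mu(v),s\rangle\le9\tau r^2+\tfrac54a\|s\|^2\le63ar^2 .$$
By Lemma 1,
$$\|A(v+ts)-A(v)\|_F\le c_0\sqrt{63\lambda a}\le12c_0a.\tag{11}$$

Write $e=(A(u)-B)s+e'$. The remainder $e'$ is the sum of the two estimation errors, the vector $\nabla f(v^+)-\nabla f(v)$, and $\int_0^1(A(v+ts)-A(u))s\,dt$. By (6), (10), (11) and the rejection test,
$$\|e'\|\le\Big(2\zeta+\frac\tau8\|s\|\Big)+26c_0\|e\|\le\frac14\|e\|+\frac18\|e\|.$$
It follows that
$$\Big\|B+\frac{es^T}{\|s\|^2}-A(u)\Big\|_F^2-\|B-A(u)\|_F^2=\frac{\|e\|^2-2\langle e,e-e'\rangle}{\|s\|^2}\le-\frac{a^2}4\le-\frac{\lambda^2}{16}.$$
The projection $\Pi_+$ does not increase the distance to $A(u)\succeq0$. This proves the first claim.

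Taking $u=u_\lambda$ shows that only finitely many steps are rejected. Lemma 3(b) and (c) give the remaining claims. ∎

We turn to Algorithm 2. Let $x_\mu^*$ minimize $\psi_\mu$ on $X$, and define
$$d_t=\psi_\mu(x_t)-\psi_\mu(x_\mu^*),\qquad \mathcal D=\sum_{t=1}^N\sum_{j=0}^Jp_jD(x_{t-2^j},x_t).$$

**Lemma 5.** *If $E[d_0]\le\Delta$, then*
$$E\Big[\theta\sum_{t=1}^Nd_t+\frac12\mathcal D+\frac\lambda2\sum_{t=1}^N\|x_t-y_t\|^2\Big]\le2(J+2)\Delta .$$

*Proof.* Fix $t$. Put $\delta_t=\hat g_t-\nabla\psi_\mu(x_t)$, $w=(1-\theta)\bar x_t+\theta x_\mu^*$ and $\hat y=(1-\theta)\bar x_t+\theta z_t$. Then $\hat y=\Pi_{Y_t}(y_t-\hat g_t/\lambda)$, so
$$\langle\hat g_t,\hat y-w\rangle\le\tfrac\lambda2\big(\|y_t-w\|^2-\|\hat y-w\|^2-\|\hat y-y_t\|^2\big).$$
Lemma 3(c) provides $\omega_t\in\nabla\psi_\mu(x_t)+\lambda(x_t-y_t)+N_{Y_t}(x_t)$ with $\|\omega_t\|\le\lambda r+\zeta$. Hence
$$\langle\nabla\psi_\mu(x_t)-\omega_t,x_t-\hat y\rangle\le\tfrac\lambda2\big(\|y_t-\hat y\|^2-\|x_t-\hat y\|^2-\|x_t-y_t\|^2\big).$$
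Add the two inequalities, and apply Young's inequality to $\langle\omega_t+\delta_t,x_t-\hat y\rangle$. This gives
$$\begin{aligned}\langle\nabla\psi_\mu(x_t),x_t-w\rangle\le{}&\frac{\lambda\theta^2}2\big(\|z_{t-1}-x_\mu^*\|^2-\|z_t-x_\mu^*\|^2\big)-\frac\lambda2\|x_t-y_t\|^2\\&+\frac{\|\omega_t+\delta_t\|^2}{2\lambda}-\langle\delta_t,x_t-w\rangle .\end{aligned}$$
The vectors $x_t$, $w$ and $\omega_t$ are determined before $\hat g_t$ is drawn. So the last term has mean zero, and $E\|\omega_t+\delta_t\|^2\le(\lambda r+\zeta)^2+\zeta^2\le2\lambda^2r^2$.

By the definition of $D$ and convexity, the left side is at least
$$d_t-(1-\theta)\sum_jp_jd_{t-2^j}+(1-\theta)\sum_jp_jD(x_{t-2^j},x_t).$$
Since $d_t\ge0$ and $\sum_jp_j2^j=(J+2)/2$, we also have
$$\sum_{t=1}^N\sum_jp_jd_{t-2^j}\le\sum_{t=1}^Nd_t+\frac{J+2}2d_0 .$$
Sum over $t$ and use $\theta\le1/2$. The expectation in the statement is then at most $\frac{J+2}2\Delta+\frac12\lambda\theta^2R^2+N\lambda r^2$. By (5), this equals $2(J+2)\Delta$. ∎

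The quantity $\mathcal D$ also bounds the number of rejected steps.

**Lemma 6.** *The number of rejected steps in a phase is at most $16(J+1)(G^2/\mu^2+K\mathcal D)/\lambda^2$.*

*Proof.* Fix a realization of the phase. Let $A_t=A(x_t)$, and let $A_I$ be the average of $A_t$ over $t\in I$. Define $\Theta_I^*=A_I$ for $I=\{1,\dots,N\}$. For any other dyadic interval, define $\Theta_I^*=A_I-A_{\hat I}$, where $\hat I$ is the dyadic interval of twice the length containing $I$. Then $\sum_{I\ni t}\Theta_I^*=A_t$.

Let $I'$ and $I''$ be the left and right halves, each of length $2^j$, of a dyadic interval. Jensen's inequality gives
$$\|\Theta_{I'}^*\|_F^2+\|\Theta_{I''}^*\|_F^2=\tfrac12\|A_{I''}-A_{I'}\|_F^2\le p_j\sum_{t\in I''}\|A_t-A_{t-2^j}\|_F^2 .$$
By Lemma 1, the potential $\sum_I\|\Theta_I-\Theta_I^*\|_F^2$ is therefore at most $G^2/\mu^2+K\mathcal D$ at the start of the phase.

The update at time $t$ changes the potential by
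$$\frac{2\langle B_t-A_t,B_t'-B_t\rangle_F+\|B_t'-B_t\|_F^2}{J+1}=\frac{\|B_t'-A_t\|_F^2-\|B_t-A_t\|_F^2}{J+1}.$$
By Lemma 4 with $u=x_t$, the potential falls by at least $\lambda^2/(16(J+1))$ for each step rejected at time $t$. Since the potential is nonnegative, the bound follows. ∎

**Proposition 1.** *Suppose that (6) holds, $G\mu\le\Delta$ and $E[d_0]\le\Delta$. Then the output of the phase has expected error at most $\Delta/2$ for $\psi_\mu$. The expected number of evaluations of $\mathrm{Est}$ is $O\big(N\ln N\cdot\ln(2+\Gamma R/\Delta)\big)$.*

*Proof.* By convexity and Lemma 5, the expected error is at most $2(J+2)\Delta/(\theta N)=\Delta/2$. Lemma 5 and (5) also give
$$E[\mathcal D]\le4N\lambda r^2,\qquad E\sum_t\|x_t-y_t\|^2\le4Nr^2 .$$
We have $G^2/\mu^2\le K\Delta\le KN\lambda r^2$. By Lemma 6, the expected number of rejected steps is at most $80c_0^2(J+1)N$.

By (5), each call of Algorithm 1 has $O(\ln(2+\Gamma R/\Delta))$ levels. In each level at time $t$, Lemma 3(c) and (d) give $\varrho\le5r+\|x_t-y_t\|$. We also have $\varrho\le r+\theta R=(1+\sqrt N)r$. By Lemma 3(b), such a level accepts
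$$O\big((1+\|x_t-y_t\|^2/r^2)\ln N\big)$$
steps. Summing over $t$ and taking expectations completes the proof. ∎

**Theorem 1.** *Under Assumption 1, a deterministic method finds an $\epsilon$-approximate solution of (1) in*
$$\bar N=\tilde O\Big(1+\sqrt{L_fR^2/\epsilon}+n^{3/10}(GR/\epsilon)^{4/5}\Big)$$
*iterations and $\tilde O(\bar N+\sigma^2R^2/\epsilon^2)$ calls to the $\mathcal{SFO}$. Both bounds hold on every run, and all query points lie in $X$.*

*Proof.* Set $\mu=\epsilon/(8G\sqrt n)$, so that $K=O(G^4n^{3/2}/\epsilon^3)$. Let $N\ge64$ be the least power of two for which (6) holds with $\Delta=\epsilon/8$. Since
$$\lambda=\frac{\Delta N^2}{16(J+2)R^2},\qquad c_0^2=\frac{256(J+2)^3KR^4}{\Delta N^5},$$
condition (6) also holds for all larger $\Delta$, and $N$ has the order claimed for $\bar N$.

An *attempt* starts at a fixed $x_0\in X$. It runs phases with $\Delta=\Gamma R,\ \Gamma R/2,\dots$ for as long as $\Delta>\epsilon/8$, each from the output of the previous one. By Proposition 1 and (3), a corrected attempt has expected error at most $\epsilon/4$ for $\psi$. It evaluates $\mathrm{Est}$ at most $T=\tilde O(N)$ times in expectation, where $T$ is an integer depending only on the given parameters.

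We abort an attempt if it asks for more than $4T$ evaluations of $\mathrm{Est}$. In Lemma 2, we take the least $b$ with $4Te^{-b/8}\le\epsilon/(8\Gamma R)$. The actual and corrected attempts then agree until they finish or abort, except on an event of probability at most $\epsilon/(8\Gamma R)\le1/8$. By Markov's inequality, the actual attempt finishes with probability at least $1/2$. Every point of $X$ has error at most $\Gamma R$. So, conditional on finishing, the expected error is at most $2(\epsilon/4+\epsilon/8)=3\epsilon/4$.

Make up to $\lceil\log_2(4\Gamma R/\epsilon)\rceil$ attempts. Return the output of the first one that finishes, or $x_0$ if none does. The expected error is at most $3\epsilon/4+\epsilon/4=\epsilon$, and the number of iterations is $\tilde O(N)$. Finally, (5) shows that every batch has size $O(1+\sigma^2R^2/(\epsilon^2N))$. ∎

**Remark 1.** The theorem counts iterations and oracle calls. Each step also solves a convex quadratic problem over a scaled copy of $X$ and may need an eigendecomposition, and $J+1$ matrices are stored. The gain is therefore most relevant when obtaining a batch average is the expensive operation. In the master–worker setting of [5], for instance, an iteration consists of one broadcast and one averaging of a vector in $\mathbb R^n$.

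## 4 Lower bound on the iteration complexity

Fix integers $\ell\ge2$, $q\ge128$ and $M\ge4$. Put $k=2q\ell$ and $\gamma=4+6\sqrt\ell$, and assume
$$6M\gamma\le\sqrt n,\qquad 4Mk\le n.\tag{12}$$
Write $x=(x^0,x^1,\dots,x^M)$, with $x^0\in\mathbb R^{n-Mk}$ and $x^1,\dots,x^M\in\mathbb R^k$. For $y\in\mathbb R^k$, let $Cy=(y_i-y_{i+1})_{i=1}^{k-1}$. Then $\|C\|\le2$ and $\|C\|_F^2=2(k-1)$. Define
$$\varphi(y)=\sqrt{k+\|Cy\|^2}-\sqrt k-k^{-3/4}y_1,$$
$$h(x)=\max\big\{\|x^0\|-2M\gamma,\ \ \varphi(x^1)-\gamma,\ \dots,\ \varphi(x^M)-M\gamma\big\}.\tag{13}$$
The function $h$ is convex and $3$-Lipschitz. We call its terms pieces $0,1,\dots,M$.

Let $x^\circ$ have zero block $0$, and all other coordinates equal to $2M\gamma k^{3/4}$. Then
$$\|x^\circ\|=R_0:=2\gamma M^{3/2}k^{5/4},\qquad h(x^\circ)=-2M\gamma,\qquad h(x)\ge-M\gamma\ \text{ whenever }x^M=0.\tag{14}$$

Let $U_{j,p}$ be the subspace on which the blocks after block $j$ vanish and $x^j_i=0$ for $i>p$. The next lemma says that, up to an exponentially small error, one smoothed gradient uncovers at most $\ell$ new coordinates.

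**Lemma 7.** *Let $1\le j\le M$, $0\le p\le k/2-\ell$ and $x\in U_{j,p}$. For every $\mu>0$,*
$$\operatorname{dist}\big(\nabla h_\mu(x),U_{j,p+\ell}\big)\le\sqrt n\,2^{-\ell}.$$

*Proof.* The values of the pieces at $x+\mu Z$ are independent and have no atoms. So almost surely exactly one piece is maximal, and $\nabla h_\mu(x)$ is the expected gradient of that piece.

*Later blocks.* Fix $j'>j$, and put $b=(k+2(k-1)\mu^2)^{1/2}$. Jensen's inequality gives
$$E[\varphi(\mu Z^{j'})]\le b-\sqrt k\le\mu\sqrt{2k}.$$

Suppose first that $\mu\le1$, so that $b\le\sqrt{3k}$. Let $a=\|Cx^j\|$. Since $x^j_k=0$, we have $|x_1^j|\le\sqrt k\,a$. The random variable $(k+\|C(x^j+\mu Z^j)\|^2)^{1/2}$ has second moment $b^2+a^2$, and its variance is at most $4$ by (4). Hence
$$E[\varphi(x^j+\mu Z^j)]+\sqrt k\ \ge\ \sqrt{b^2+a^2}-2-k^{-1/4}a\ \ge\ b\sqrt{1-k^{-1/2}}-2\ \ge\ b-4,$$
where the middle step is the Cauchy–Schwarz inequality. So piece $j$ minus piece $j'$ has mean at least $\gamma-4=6\sqrt\ell$, and it is $\sqrt{18}$-Lipschitz in $Z$.

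Suppose now that $\mu>1$. By (4), $E\|x^0+\mu Z^0\|\ge\mu(\sqrt{n-Mk}-1)$. By (12),
$$\sqrt{n-Mk}-\sqrt{2k}\ge\sqrt n/2\ge3M\gamma .$$
So piece $0$ minus piece $j'$ has mean at least $\mu(M\gamma-1)\ge6\mu\sqrt\ell$, and it is $\sqrt{18}\,\mu$-Lipschitz in $Z$.

In both cases, (4) shows that piece $j'$ is maximal with probability at most $e^{-\ell}$. The part of $\nabla h_\mu(x)$ in the blocks after $j$ therefore has norm at most $3Me^{-\ell}$.

*The current block.* Let $z=Z^j_{p+1}$ and $W=(Z^j_{p+2},\dots,Z^j_k)\in\mathbb R^{k'}$, where $k'=k-p-1\ge k/2$. Condition on all coordinates of $Z$ other than $W$. Define
$$Q=\sum_{i=p+1}^{k-1}(Z_i^j-Z^j_{i+1})^2=z^2-2zW_1+\langle TW,W\rangle,\qquad V=\tfrac12\nabla_WQ=TW-z\mathbf e_1 .$$
Here $T$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. It satisfies $0\preceq T\preceq4I$.

Under the conditioning, $\|C(x^j+\mu Z^j)\|^2=c+\mu^2Q$ for a constant $c\ge0$. Up to a null event, piece $j$ is maximal exactly when $Q$ exceeds a constant $Q_0$. The gradient of $h$ in the last $k'$ coordinates of block $j$ is thus $w(Q)V$, where
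$$w(Q)=\frac{\mu\,\mathbf 1\{Q>Q_0\}}{\sqrt{k+c+\mu^2Q}},\qquad \|w(Q)V\|\le2 .$$
Let $\Pi$ be the projection of $\mathbb R^{k'}$ onto coordinates $\ell,\dots,k'$. These correspond to the coordinates of block $j$ beyond $p+\ell$. We must bound $\|\Pi E[w(Q)V]\|$.

The sum $Q$ contains the squares of $\lfloor k'/2\rfloor$ independent $\mathcal N(0,2)$ variables, each below $1$ with probability less than $0.53$. So $\Pr\{Q<1\}\le2^{-\ell}$, and this event contributes at most $2\cdot2^{-\ell}$.

The function $w(Q)\mathbf 1\{Q\ge1\}$ takes values in $[0,1]$, and its superlevel sets are intervals. By the layer-cake formula, the remaining contribution is at most
$$\sup_{I\text{ an interval}}\ \|\Pi E[V\mathbf 1\{Q\in I\}]\|.\tag{15}$$

We estimate (15) through Fourier transforms. Let $\chi(t)=E[e^{\mathrm itQ}]$ and $\hat V(t)=E[Ve^{\mathrm itQ}]$. Gaussian integration by parts gives $E[We^{\mathrm itQ}]=2\mathrm it\hat V(t)$. Therefore
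$$\hat V(t)=-z\chi(t)(I-2\mathrm itT)^{-1}\mathbf e_1 .$$
Expand the inverse as
$$(I-2\mathrm itT)^{-1}=\sum_{i=0}^{\ell-2}(2\mathrm itT)^i+(2\mathrm itT)^{\ell-1}(I-2\mathrm itT)^{-1}.$$
Since $T$ is tridiagonal, $\Pi T^i\mathbf e_1=0$ for $i\le\ell-2$. Since $T$ is symmetric, $\|(I-2\mathrm itT)^{-1}\|\le1$. Hence
$$\|\Pi\hat V(t)\|\le|z|\,|\chi(t)|\,(8|t|)^{\ell-1}.$$

Diagonalizing $T$ and evaluating the one-dimensional Gaussian integrals gives $|\chi(t)|\le\det(I+4t^2T^2)^{-1/4}$. The principal submatrix of $T$ on the odd indices is diagonal with entries at least $1$. By interlacing, at least $k/4$ eigenvalues of $T$ are at least $1$. As $k\ge256\ell$, we obtain $|\chi(t)|\le(1+4t^2)^{-16\ell}$. Also, $(1+4t^2)^{16}\ge1+64t^2\ge16|t|$. Together these bounds give
$$\frac{\|\Pi\hat V(t)\|}{|t|}\le\frac{8|z|\,2^{2-\ell}}{1+4t^2}.$$

For a real unit vector $u$, apply Lévy's inversion formula to the finite atomless signed measure $I\mapsto E[\langle u,\Pi V\rangle\mathbf 1\{Q\in I\}]$. It shows that (15) is at most
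$$\frac1\pi\int_{\mathbb R}\frac{\|\Pi\hat V(t)\|}{|t|}\,dt\le16|z|\,2^{-\ell}.$$

Finally, remove the conditioning and use $E|z|\le1$. The total distance is at most $(3M+18)2^{-\ell}$, which is at most $\sqrt n\,2^{-\ell}$ by (12). ∎

**Theorem 2.** *Let $f=0$, let $X$ be the ball of diameter $R$ centered at the origin, and let $\sigma>0$ and $S\ge1$. Suppose a deterministic method uses at most $N$ iterations and at most $S$ calls to the $\mathcal{SFO}$, at arbitrary $x\in\mathbb R^n$ and $\mu>0$. Suppose it returns an $\epsilon$-approximate solution for every convex $G$-Lipschitz $h$ and every $\mathcal{SFO}$ satisfying Assumption 1. Then*
$$N\ge\big\lfloor c\,\ell^{-5/2}\,\mathcal I(n,P)\big\rfloor,\qquad \ell:=\lceil\log_2(4+2nSG^2/\sigma^2)\rceil ,$$
*where $c>0$ is an absolute constant.*

*Proof.* *Parameters.* Let $k_0=256\ell$ and
$$M=\Big\lfloor\min\Big\{\frac{\sqrt n}{6\gamma},\ \frac n{4k_0},\ \frac{P^2}{625k_0^{5/2}}\Big\}\Big\rfloor .$$
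If $M<4$, then $\min\{n,P^2\}=O(\ell^{5/2})$, and the claim is trivial for small $c$. Assume $M\ge4$. Then
$$\bar k:=\min\big\{n/(4M),\ (P/(25\sqrt M))^{4/5}\big\}\ge k_0 .$$
Let $k=2q\ell$ be the largest multiple of $2\ell$ not exceeding $\bar k$. Then $q\ge128$, $k\ge\bar k/2$, and (12) holds.

Put $N_0=(M-1)q$. Since $M=\Omega(\min\{\sqrt n/\ell,\ P^2/\ell^{5/2}\})$, we have
$$N_0=\Omega\big(\ell^{-1}\min\{n,\ M^{3/5}P^{4/5}\}\big)=\Omega\big(\ell^{-5/2}\,\mathcal I(n,P)\big).$$
It remains to show that $N_0$ iterations do not suffice.

*The objective.* Replace the function (13) by $x\mapsto\frac{GR}{6R_0}h(2R_0x/R)$, and call the result $h$ again. It is $G$-Lipschitz. Lemma 7 holds for it with the bound $G\sqrt n\,2^{-\ell}$, because that lemma covers every $\mu$. By (14), each $x\in X$ with $x^M=0$ has error at least
$$\frac{GR}{12\sqrt M\,k^{5/4}}>2\epsilon.\tag{16}$$

*The oracle.* Define nested subspaces $U_0\subset\dots\subset U_{N_0}$ by $U_{(j-1)q+i}=U_{j,i\ell}$ for $0\le i<q$. Then $U_{N_0}=\{x:x^M=0\}$.

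For $x\in U_{N_0-1}$, let $i$ be the least index with $x\in U_i$, and let $g^\circ(x,\mu)$ be the projection of $\nabla h_\mu(x)$ onto $U_{i+1}$. For all other $x$, let $g^\circ=\nabla h_\mu$. Lemma 7 gives $\|g^\circ-\nabla h_\mu\|\le G\sqrt n\,2^{-\ell}$ everywhere.

The $\mathcal{SFO}$ returns $g^\circ+2S(\nabla h_\mu-g^\circ)$ with probability $1/(2S)$, and returns $g^\circ$ otherwise. It is unbiased, and its variance is at most $2SG^2n4^{-\ell}\le\sigma^2$. With probability at least $1/2$, every call in a run returns $g^\circ$.

*The rotation.* We may take the $Mk$ coordinates of $x^1,\dots,x^M$, in order, along any orthonormal vectors $u_1,\dots,u_{Mk}$. Then $x^0$ is the component of $x$ orthogonal to all of them. Each $U_i$ is the orthogonal complement of $\{u_a:a>n_i\}$, for fixed integers $0=n_0<n_1<\dots<n_{N_0}$.

We choose these vectors while simulating the run in which all answers equal $g^\circ$. When the method makes its $i$-th query $(x_i,\mu_i)$, choose the orthonormal vectors $u_a$ with $n_{i-1}<a\le n_i$ orthogonal to the earlier $u$'s and to $x_1,\dots,x_i$. When the method stops, choose the remaining vectors orthogonal also to all queries and to the output. There is room for this because $Mk+N_0+1\le n$. The construction ensures $x_i\in U_{i-1}$.

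We check that the answer $g^\circ(x_i,\mu_i)$ does not depend on the vectors chosen later. The coordinates of $x_i$ in blocks $1,\dots,M$ and its component $x_i^0$ are already determined. By rotational symmetry, block $0$ of $\nabla h_{\mu_i}(x_i)$ is a multiple of $x_i^0$. That multiple, and the coordinates of the gradient in the other blocks, depend only on $\mu_i$, $\|x_i^0\|$ and the known coordinates. The projection defining $g^\circ$ removes every $u_a$ with $a>n_i$. So the simulation is consistent with the final objective.

The simulated output lies in $U_{N_0}$, and the actual run agrees with the simulation with probability at least $1/2$. By (16), the expected error exceeds $\epsilon$. ∎

**Corollary 1.** *Let $f=0$, $\sigma=G$ and $P\ge2$, and let $X$ be a ball of diameter $R$. Allow $S=(2nP)^a$ calls to the $\mathcal{SFO}$, where $a$ is any sufficiently large constant. Then the optimal worst-case number of iterations of a deterministic method is*
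$$\tilde\Theta\big(\min\{n,\ P^2,\ n^{3/10}P^{4/5}\}\big).$$

*Proof.* The lower bound is Theorem 2, and the third upper bound is Theorem 1. The other two are classical, and we apply them to $h_\mu$ with $\mu=\epsilon/(8G\sqrt n)$. Averaged projected stochastic approximation has expected error $O(R\sqrt{(G^2+\sigma^2)/N})$ after $N$ iterations [19]. This gives the bound $O(P^2)$.

For the bound $\tilde O(n)$, we use the center-of-gravity method with an accuracy certificate [20]. At each center $x_t$, cut with $g_t=\mathrm{Est}(x_t)$, where $\zeta=\epsilon/(4R)$. If $g_t=0$, return $x_t$. By Grünbaum's inequality [21], each cut keeps at most a fraction $1-1/e$ of the volume. Put $\alpha=1/(8P)$. After $O(n\ln(1/\alpha))$ cuts, less than $\alpha^n\operatorname{vol}(X)$ remains.

Suppose all estimates are accurate, so that $\|g_t\|\le2G$. For each $u\in X$, some point of $u+\alpha(X-u)$ has been cut off. Hence $\min_t\langle g_t,x_t-u\rangle\le2G\alpha R=\epsilon/4$. By the minimax theorem, there are convex weights $w_t$, computable from the cuts, with
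$$\sum_tw_t\langle g_t,x_t-u\rangle\le\epsilon/4\qquad\text{for all }u\in X .$$
Then $\sum_tw_tx_t$ has error at most $\epsilon/2$ for $h_\mu$. Choose $b$ in Lemma 2 so that the total failure probability is at most $1/(4P)$. With (3), the expected error for $h$ is at most $\epsilon$. ∎

**Remark 2.** Theorem 1 uses a single smoothing parameter, while Theorem 2 allows every rule for changing it. Adapting $\mu$ therefore saves at most logarithmic factors in this model.

## 5 Conclusion

For a general Lipschitz nonsmooth component, mini-batch Gaussian smoothing admits $\tilde O(n^{3/10}\epsilon^{-4/5})$ iterations in place of $O(n^{1/4}\epsilon^{-1})$. In the range where this is an improvement, the sampling cost is unchanged up to logarithms. Together with the two classical bounds, this determines the iteration complexity of deterministic methods under Assumption 1.

The lower bound uses a worst-case oracle and a rotation fitted to the method. It does not cover methods with internal randomness, methods designed for the particular oracle of Example 1, or Gaussian smoothing with a non-scalar covariance. We leave open whether any of these can do better while still receiving only one averaged vector per iteration.
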